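\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pflow}{\mathsf{P}_{\mathrm{flow}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\title{Forbidden Minors of Flow-Partitionable Signed Graphs\\ without Lehman's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A signed graph is flow-partitionable if the cycle relaxation of its correlation clustering problem has only integral vertices.
Lange proved that a signed graph whose positive subgraph is a circuit has this property exactly when no odd flow-circuit of length at least five occurs as a strong minor.
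His proof rests on Lehman's structure theorem for minimally non-ideal clutters.
This paper gives a short proof that needs only elementary linear algebra.
We read a fractional vertex as a set of edge lengths on a circle.
A count of equations shows that a negative edge spans one unit forward from every occupied position, and following such edges twice around the circle exhibits the forbidden minor.
We also include a brief proof of the companion result for positive trees.
\end{abstract}


\section{Introduction}

Forbidden minor theorems explain the failure of a linear programming (LP) relaxation by a concrete substructure of the input.
For covering problems, they are usually proved by passing to a minimal counterexample and applying the structure theorem of \citet{Lehman1990}.
One may ask for a more direct route: Can the forbidden minor be read off from an arbitrary fractional vertex?
In this paper we show that it can for the two classes of correlation clustering instances characterized by \citet{Lange2020}.

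In correlation clustering \citep{Bansal2004}, the vertices of a signed graph are to be grouped so that few positive edges are cut and few negative edges are left uncut.
The standard relaxation asks for a fractional cover of the circuits with exactly one negative edge.
The main theorem of \citet[Theorem~3]{Lange2020} determines when this relaxation is integral, provided the positive subgraph is a circuit: the only obstructions are the odd flow-circuits of length at least five.

We give an elementary, self-contained proof of that theorem.
It uses neither minimal counterexamples nor blockers, and the only facts it takes from polyhedral theory are the basic properties of vertices and faces.
Section~\ref{sec:signed-graphs} fixes the notation.
Section~\ref{sec:vertices} contains a simple observation that eliminates the variables of the negative edges.
In Section~\ref{sec:idealness} we apply it to positive trees and, independently, to positive circuits.
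All proofs are given in the Appendix.


\section{Related Work}

The two characterizations proved here are due to \citet{Lange2020}, who builds on the flows and strong minors of \citet{Cornaz2011}.
For circuits, his is the only earlier proof that we know of.
For trees, he applies the theorem of \citet{Berge1972} on balanced matrices.

Our argument for circuits is closest to work on matrices whose rows are arcs of a circle.
That such systems can be rounded when the sum of all variables is an integer goes back to \citet{Bartholdi1980}, see also \citet{Eisenbrand2008}.
We use the simplest instance of this idea.
\citet{Cornuejols1994} obtain circulant minors of circulant matrices from directed circuits in an auxiliary digraph, and \citet{Bianchi2017,Bianchi2019} do so for circular matrices by means of circuits that wind around the ground set.
The last step of our proof is a construction of this kind with winding number two.
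These papers treat matrices without columns for the negative edges, so rows cannot be discarded freely and further circulants appear as obstructions.
We do not rely on their results.

For paths in a tree, odd flow-stars correspond to the odd \emph{pies} of \citet{Golumbic1985}, whose role for integrality was studied by \citet{Apollonio2009}.
Orienting a tree so that all given paths become directed is the usual way to obtain a network matrix, cf.\ \citet[Section~13.3]{Schrijver2003}.
We claim no novelty for that argument and include it so that both cases are covered.


\section{Signed Graphs and Strong Minors}
\label{sec:signed-graphs}

Throughout, $G = (V,E^+,E^-)$ is a finite loopless graph whose edge set $E$ is divided into positive edges $E^+$ and negative edges $E^-$.
Parallel edges are allowed.
We write $G^+ = (V,E^+)$ and $x(F) = \sum_{e \in F} x_e$.
A \emph{flow} is the edge set of a circuit with exactly one negative edge, and the \emph{flow clutter} $\F$ is the family of all flows.

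\begin{defn}[Idealness]
The clutter $\F$ is \emph{ideal}, and $G$ is \emph{flow-partitionable}, if all vertices of
\begin{align*}
\pflow(G) = \big\{ x \in \R^E \mid x \geq 0, \; x(C) \geq 1 \text{ for all } C \in \F \big\}
\end{align*}
are integral.
A vertex that is not integral is called \emph{fractional}.
\end{defn}

A \emph{strong minor} of $G$ is a loopless signed graph that results from deleting edges and contracting positive edges, where isolated vertices are ignored.

\begin{defn}[Flow-Star/Flow-Circuit]
Let $m \geq 3$ and take indices modulo $m$.
The \emph{flow-star} of length $m$ has vertices $c, v_0, \dotsc, v_{m-1}$, positive edges $c v_i$ and negative edges $v_i v_{i+1}$.
The \emph{flow-circuit} of length $m$ has vertices $v_0, \dotsc, v_{m-1}$, positive edges $v_i v_{i+1}$ and negative edges $v_i v_{i+2}$.\footnote{In \citet{Lange2020} the last negative edge of the flow-circuit on $v_1, \dotsc, v_k$ is printed as $v_k v_1$. Figure~1\,(b) there shows that $v_k v_2$ is meant.}
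Either graph is \emph{odd} if $m$ is odd.
\end{defn}

The easy direction of both characterizations holds for every signed graph.

\begin{lem} \label{lem:necessity}
If $G$ has an odd flow-star, or an odd flow-circuit of length at least five, as a strong minor, then $\F$ is not ideal.
\end{lem}


\section{Vertices and Unit Paths}
\label{sec:vertices}

Let $x$ be a vertex of $\pflow(G)$ and call a flow $C$ \emph{tight} if $x(C) = 1$.
Being a vertex, $x$ is the only solution $z \in \R^E$ of the system
\begin{align}
z_e = 0 \quad \text{whenever } x_e = 0, \qquad z(C) = 1 \quad \text{for all tight flows } C. \label{eq:vertex}
\end{align}
We regard $x_e$ as the length of the edge $e$.
A \emph{unit path} is a path $P$ in $G^+$ with $x(P) = 1$ whose ends are joined by a negative edge.
A variable that occurs in only one equation of \eqref{eq:vertex} can always be chosen to satisfy that equation.
This leads to the following observation.

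\begin{lem} \label{lem:unit-paths}
Let $x$ be a vertex of $\pflow(G)$ such that each $f \in E^-$ with $x_f > 0$ lies in at most one tight flow.
Then the restriction of $x$ to $E^+$ is the only solution $z \in \R^{E^+}$ of
\begin{align}
z_e = 0 \quad \text{whenever } x_e = 0, \qquad z(P) = 1 \quad \text{for all unit paths } P. \label{eq:unit}
\end{align}
If \eqref{eq:unit} has an integral solution, then $x$ is integral.
\end{lem}


\section{Idealness of Flow Clutters}
\label{sec:idealness}

\subsection{Positive Trees}

If $G^+$ is a tree, then every negative edge lies in a single flow, so Lemma~\ref{lem:unit-paths} applies to all vertices.
In the absence of odd flow-stars, an integral solution of \eqref{eq:unit} is obtained by rounding a potential.

\begin{cor}[{\citealp[Corollary~2]{Lange2020}}] \label{cor:trees}
If $G^+$ is a tree, then $\F$ is ideal exactly when no strong minor of $G$ is an odd flow-star.
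\end{cor}

\subsection{Positive Circuits}

If $G^+$ is a circuit, then a fractional vertex $x$ lays it out on a circle of circumference $L = x(E^+)$.
Apart from the variables fixed to zero, system \eqref{eq:unit} has one unknown for every occupied position on the circle, and one equation for every position at which a unit path starts.
A unique solution therefore requires a unit path to start at \emph{every} occupied position.
We may thus walk around the circle in steps of length one, and $2 \lfloor L \rfloor + 1$ such steps supply the negative edges of the minor.

\begin{thm}[{\citealp[Theorem~3]{Lange2020}}] \label{thm:circuits}
If $G^+$ is a circuit, then $\F$ is ideal exactly when no strong minor of $G$ is an odd flow-circuit of length at least five.
\end{thm}

\begin{ex}
Take the instance of \citet[Figure~2]{Lange2020}, with vertex set $\Z / 8\Z$, positive edges $\{i,i+1\}$ and negative edges $\{i,i+3\}$.
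The fractional vertex with value $1/3$ on $E^+$ and $0$ on $E^-$ has $L = 8/3$.
Five unit steps visit $0,3,6,1,4,7$.
Keep these five negative edges and contract each of the sets $\{7,0\}$, $\{1,2\}$, $\{3\}$, $\{4,5\}$, $\{6\}$ to a single vertex.
The result is the flow-circuit of length five.
\end{ex}

\subsection{Discussion}

Our proof of Theorem~\ref{thm:circuits} differs from the original one in two respects.

i. It needs no theory of clutters.
The original proof passes to a non-ideal instance that is minimal under strong minors.
It excludes parallel edges and degenerate projective planes, and shows with Lehman's theorem that contracting all negative elements leaves a minimally non-ideal clutter (Lemmas~1--5 and~7 there).
A second application of Lehman's theorem makes that clutter circulant, and a further fractional vertex, built from the blocker, forces its members to have size two.
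Here the cyclic structure comes from comparing the number of equations with the number of unknowns, and the minor is written down directly.

ii. It applies to every fractional vertex $x$ of the given instance.
The proof shows that $x(E^+)$ is a non-integer greater than two, and it constructs from $x$ a flow-circuit strong minor of length exactly $2 \lfloor x(E^+) \rfloor + 1$.


\section{Conclusion and Future Work}

We derived the forbidden minor characterizations for positive circuits and positive trees from the equations that define a vertex.
The argument uses that a negative edge lies in at most two flows.
In general graphs a negative edge of nonzero value may lie in many tight flows, as happens in the flow-split-$K_5$ of \citet{Lange2020}, and we do not address his observations on that case.
It would be interesting to know for which other positive subgraphs the hypothesis of Lemma~\ref{lem:unit-paths} holds at all fractional vertices.


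\appendix

\section{Proofs}

\subsection{Section \ref{sec:signed-graphs}}

\paragraph{Lemma \ref{lem:necessity}}

\begin{proof}
Let the minor $H$ arise by deleting $D \subseteq E$ and contracting $K \subseteq E^+ \setminus D$, and let $m$ be its length.
The graph $H$ is simple, and its positive edges $e_i$ and negative edges $f_i$ can be indexed modulo $m$ so that each $\{e_i, e_{i+1}, f_i\}$ is a triangle.
Extend this triangle by edges of $K$ to a flow $C_i$ of $G$.
Let $Q$ be the face of $\pflow(G)$ on which $x_e = 0$ for all $e \in K$, and $x_{f_i} = 0$ and $x(C_i) = 1$ for all $i$.

A flow that avoids $D$ contains some $f_i$, and so, as $H$ is simple, at least two positive edges of $H$.
Hence the vector with value $1$ on $D$, value $1/2$ on all $e_i$ and value $0$ elsewhere lies in $Q$.
As a nonempty face of a pointed polyhedron, $Q$ contains a vertex $x$.
It satisfies $x_{e_i} + x_{e_{i+1}} = 1$ for all $i$, which gives $x_{e_i} = 1/2$ because $m$ is odd.
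\end{proof}

\subsection{Section \ref{sec:vertices}}

\paragraph{Lemma \ref{lem:unit-paths}}

\begin{proof}
The restriction of $x$ solves \eqref{eq:unit} by definition.
Extend any solution $z$ to $E^-$ as follows.
If $x_f > 0$ and $f$ lies in a tight flow $C$, which is then unique, put $z_f = 1 - z(C \setminus \{f\})$.
Otherwise put $z_f = 0$.
A tight flow whose negative edge $f$ has $x_f = 0$ consists of $f$ and a unit path.
Thus the extended vector solves \eqref{eq:vertex} and equals $x$.
The extension of an integral vector is integral.
\end{proof}

\subsection{Section \ref{sec:idealness}}

\paragraph{Corollary \ref{cor:trees}}

\begin{proof}
By Lemma~\ref{lem:necessity}, it suffices to show that $\F$ is ideal if $G$ has no odd flow-star strong minor.
For $v \in V$, let $H_v$ be the simple graph whose nodes are the positive edges at $v$, two being adjacent if some flow contains both.
Suppose $H_v$ has a circuit $e_1, \dotsc, e_m$ of odd length.
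For each cyclically consecutive pair, keep the negative edge of one flow containing that pair.
Deleting all other negative edges and contracting $E^+ \setminus \{e_1, \dotsc, e_m\}$ gives an odd flow-star.
Hence every $H_v$ is bipartite.

Orient $G^+$ so that, at every $v$, the division into entering and leaving edges is a proper 2-coloring of $H_v$.
This can be done outward from a root, since at most one edge at $v$ is already oriented when $v$ is reached.
The positive path of every flow is now directed.

Let $x$ be a vertex of $\pflow(G)$.
Choose $\pi \colon V \to \R$ with $x_{uv} = \pi(v) - \pi(u)$ for each tree edge directed from $u$ to $v$, and put $z_{uv} = \lfloor \pi(v) \rfloor - \lfloor \pi(u) \rfloor$.
Along a unit path $\pi$ increases by exactly one, and hence so does $\lfloor \pi \rfloor$.
Thus $z$ is an integral solution of \eqref{eq:unit}, and $x$ is integral by Lemma~\ref{lem:unit-paths}.
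\end{proof}

\paragraph{Theorem \ref{thm:circuits}}

\begin{proof}
By Lemma~\ref{lem:necessity}, it suffices to construct the minor from a fractional vertex $x$.
Put $L = x(E^+)$.
Every negative edge $f$ lies in exactly two flows $C$ and $C'$, and
\begin{align}
L + 2 x_f = x(C) + x(C') \geq 2. \label{eq:two-flows}
\end{align}
If $L < 2$, then $x_f > 0$ for all $f \in E^-$.
The characteristic vector of $E^-$ then solves \eqref{eq:vertex} and equals $x$, a contradiction.
So $L \geq 2$.
By \eqref{eq:two-flows}, the flows $C$ and $C'$ cannot both be tight when $x_f > 0$, and Lemma~\ref{lem:unit-paths} applies.

Lay $G^+$ once around the circle $\R / L\Z$, with some vertex at position $0$, so that consecutive edges $e$ occupy consecutive half-open arcs $[t, t + x_e)$.
Edges of length zero occupy empty arcs, and their ends share a position.
Every unit path covers an arc $[t,t+1)$, and we say that it \emph{starts} at $t$.

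\emph{Rounding.}
Suppose $L$ is an integer, and let $z_e$ be the number of points of $\Z / L\Z$ in the arc of $e$.
Every arc $[t,t+1)$ contains exactly one such point, so $z$ is an integral solution of \eqref{eq:unit}.
By Lemma~\ref{lem:unit-paths}, $x$ is integral, a contradiction.
Hence $k < L < k+1$ for an integer $k \geq 2$.

\emph{Counting.}
Let $S \subseteq \R / L\Z$ be the set of positions of the vertices of $G$.
These points cut the circle into $|S|$ arcs, so exactly $|S|$ positive edges have nonzero length.
Once the other variables are set to zero, \eqref{eq:unit} is a system in $|S|$ unknowns, and unit paths that start at the same position give the same equation.
The solution is unique, so there are at least $|S|$ distinct equations.
Thus a unit path starts at every $t \in S$, and in particular
\begin{align}
\text{for every } t \in S \text{, a negative edge joins a vertex at } t \text{ to a vertex at } t+1. \label{eq:step}
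\end{align}
Since $0 \in S$, it follows that $S$ contains all nonnegative integers modulo $L$.

\emph{Walking twice around.}
Let $m = 2k+1 \geq 5$ and $s = k+1-L \in (0,1)$.
Denote the numbers
\begin{align*}
0 < s < 1 < 1+s < \dotsb < k < k+s < k+1
\end{align*}
by $q_0 < q_1 < \dotsb < q_{m+1}$.
Each is congruent modulo $L$ to a nonnegative integer and so represents a point of $S$.
As $q_{j+2} = q_j + 1$, statement \eqref{eq:step} provides, for $0 \leq j < m$, a negative edge $f_j$ that joins a vertex at $q_j$ to a vertex at $q_{j+2}$.

Put $a = \min\{L, k+s\}$, so that $k < a < k+1$.
The interval $[s,k+1)$ has length $L$, and therefore the consecutive arcs
\begin{align*}
A_j = [q_j, q_{j+1}) \quad (1 \leq j \leq m-2), \qquad A_{m-1} = [k, a), \qquad A_0 = [a, k+1)
\end{align*}
partition the circle.
We have $q_j \in A_j$ for $1 \leq j \leq m-1$.
Moreover, $q_0 \equiv L$ and $q_m = k+s$ lie in $A_0$, and $q_{m+1} \equiv s$ lies in $A_1$.
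Hence every $f_j$ joins $A_j$ to $A_{j+2}$, with indices modulo $m$.
The vertices positioned in $A_j$ form a nonempty subpath of $G^+$.
Delete all negative edges except $f_0, \dotsc, f_{m-1}$ and contract each of these subpaths to a single vertex.
The result is the flow-circuit of odd length $m \geq 5$.
\end{proof}

\end{document}
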